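# Tight Sample Complexity Exponent for Stationary Correlated Equilibria of Two-Team Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-team zero-sum Markov games model competition between two groups of cooperating agents. Stationary equilibria can be learned from polynomially many samples when one team has a single member. For two large teams, the standard approach treats each team as one player and pays for its exponentially many joint actions. We determine the sample complexity of stationary correlated equilibria in these games, up to a constant factor in the exponent.

We give a model-free algorithm that is symmetric between the teams and in which no agent observes another's action. Its sample complexity is nearly linear in the number of agents. We also prove an unconditional matching lower bound. It holds for centralized learners, noiseless data, uniformly ergodic dynamics and coarse correlated equilibria. If $N$ bounds the numbers of states, agents and actions per agent, the complexity is
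$$N^{\Theta\left(\frac{\ln(1/\epsilon)}{1-\gamma}\right)}$$
for every discount factor $\gamma\ge 1/2$ and every accuracy $1/N\le\epsilon\le(1-\gamma)^{C}$, where $C$ is an absolute constant.

## 1 Introduction

Many applications of competitive reinforcement learning, such as team sports, multiplayer video games and network security, have several agents on each side. The basic model is the two-team zero-sum Markov game. Teammates share a reward, the two teams have opposite rewards, and each agent chooses its own action. A team of $n$ agents with $A$ actions each has $A^n$ joint actions, so a learner can try only a tiny fraction of them.

The special cases of this model are well understood. With one agent per team, decentralized and symmetric algorithms learn a stationary equilibrium from a trajectory of polynomial length (Wei et al., 2021; Chen et al., 2022). Polynomial bounds are also known for one team alone (Leonardos et al., 2022) and for one team facing a single adversary (Kalogiannis et al., 2024).

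Chen et al. (2022) close their paper by proposing an extension to competition among cooperative teams. There are reasons to expect either outcome. As in the two-player case, a single value function describes all the agents. But as in general-sum games, where stationary correlated equilibria are intractable (Daskalakis et al., 2023), different equilibria of one stage game can have different payoffs, so value iteration does not contract. This leaves the following question.

- **Q:** *How many samples do two competing teams need to learn a stationary equilibrium? Can the exponential dependence on team size be removed, and at what price?*

We answer this question for correlated and coarse correlated equilibria, and also for Nash equilibria when the teams move in turns. The exponential dependence on team size can be removed. The price is an exponential dependence on the effective horizon, and no algorithm avoids both. Table 1 in Appendix G places these results among the known ones.

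### 1.1 Our Contributions

Let $S$ be the number of states and $H=1/(1-\gamma)$.

- **An algorithm.** Coupled value search (CVS) finds a stationary $\epsilon$-correlated equilibrium from $\widetilde{\mathcal O}(nA^4)\,(10SH)^{\mathcal O(H\ln(2H/\epsilon))}$ samples (Theorem 1). It is model-free and symmetric, it never observes other agents' actions, and it can run on one Markovian trajectory. For fixed $\gamma$ and $\epsilon$ it takes polynomial time. In that regime the general-sum problem is PPAD-hard.
- **A matching lower bound.** Every algorithm needs $N^{\Omega(H\ln(1/\epsilon))}$ queries, even for a coarse correlated equilibrium (Theorem 2). The bound is information-theoretic. Thus there is no polynomial algorithm even at $\gamma=1/2$, although pure competition and pure cooperation each admit one.
- **Nash equilibria.** When the teams move in turns, the same exponent governs stationary Nash equilibria, pure or mixed (Theorem 3 and Corollary 1).

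### 1.2 Other related work

**Team games.** The study of a team facing one adversary goes back to von Stengel and Koller (1997). The closest positive results are those of Kalogiannis et al. (2023, 2024) for the Markov version. Their bounds are polynomial in the adversary's number of actions, which is $A^n$ if the adversary is a team. Nash equilibria of two-team games are PPAD-hard already with one state (Anagnostides et al., 2026; Bernasconi et al., 2026b), and the related min-max problem needs exponentially many queries (Bernasconi et al., 2026a). These results do not apply to correlated equilibria, which are easy to learn with one state.

**Correlated equilibria of Markov games.** Non-Markov correlated equilibria (Jin et al., 2021; Song et al., 2022) and nonstationary Markov coarse correlated equilibria (Daskalakis et al., 2023) can be learned from polynomially many samples. Stationary ones are PPAD-hard in general-sum games (Daskalakis et al., 2023; Jin et al., 2023) and in networked zero-sum games (Park et al., 2023). Those reductions need several distinct value functions, and they bound computation rather than samples. Yorulmaz et al. (2026) give quasi-polynomial bounds for uncoupled learning of nonstationary equilibria.

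**Techniques that we borrow.** Our stage-game routine is an instance of $\Phi$-regret minimization (Gordon et al., 2008), which builds on the stationary-distribution argument of Hart and Schmeidler (1989). We use the expected fixed points of Zhang et al. (2024) to run it on exponentially large action sets. Our lower bound hides a chain of random objects, as is standard in oracle complexity (Nemirovski, 1994). Friedmann (2009) built counters into games to defeat a particular strategy improvement rule. Our counter must work against every algorithm.

## 2 Background of Two-Team Markov Game and Correlated Equilibrium

### 2.1 Two-team zero-sum Markov game

The state space $\mathcal S$ has $S$ elements. Each team has at most $n$ agents, and each agent has at most $A$ actions. The teams' joint actions are $a\in\mathcal A$ and $b\in\mathcal B$. In state $s$, every agent of team 1 receives $R(s,a,b)\in[0,1]$, every agent of team 2 receives $-R(s,a,b)$, and the next state is drawn from $\mathcal P(\cdot|s,a,b)$. The game is *team-turn-based* if, in each state, $R$ and $\mathcal P$ depend on the joint action of only one team.

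A *sample* at a chosen triple $(s,a,b)$ consists of $R(s,a,b)$ and a fresh draw from $\mathcal P(\cdot|s,a,b)$. An *exact query* returns $R(s,a,b)$ and the whole distribution $\mathcal P(\cdot|s,a,b)$. One exact query can simulate a sample, and one sample can simulate a step of a trajectory.

### 2.2 Stationary correlated equilibrium

A stationary policy $\sigma$ assigns to each state a distribution $\sigma(s)$ on $\mathcal A\times\mathcal B$. At each step a joint action is drawn afresh from it, and each agent is told its own component. The value of $\sigma$ is $V_\sigma(s)=\mathbb E[\sum_{t\ge0}\gamma^tR_t\mid s_0=s]$.

The policy $\sigma$ is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if no agent can gain more than $\epsilon$, from any initial state, by choosing its actions as a function of the history and its current recommendation. It is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if this holds for deviations to stationary policies that ignore the recommendations. An *$\epsilon$-Nash equilibrium* is an $\epsilon$-CCE in which all agents randomize independently. Thus CCE is the weakest of the three notions.

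For a vector $V\in[0,H]^{\mathcal S}$, the *stage game* at $s$ is the one-shot two-team game with payoff
$$Q_V(s,a,b)=R(s,a,b)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a,b)}V(s')\in[0,H].$$
A distribution is an $\eta$-CE of this game if no agent gains more than $\eta$ by applying a fixed function to its recommended action.

## 3 Coupled Value Search Algorithm for Two-Team Markov Game

### 3.1 Review of value iteration

In a two-player game, value iteration replaces $V(s)$ by the equilibrium payoff of $Q_V(s,\cdot,\cdot)$. This map is a $\gamma$-contraction (Shapley, 1953). To compare equilibria $(x,y)$ for $V$ and $(x',y')$ for $V'$, one passes through the pair $(x',y)$. The first player does not gain by moving from $x$ to $x'$, and the second does not gain by moving from $y'$ to $y$.

For teams this argument fails. A correlated equilibrium protects against one agent's deviation, whereas moving from $x$ to $x'$ involves the whole team. Protecting against all team deviations would require searching all $A^n$ joint actions.

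### 3.2 Coupled no-regret play

We add only the team deviations that the comparison uses. Given vectors $V_0,\dots,V_\ell$, the teams play all $\ell+1$ stage games together, and a team may copy its action from one game into another. The parameters are
$$\eta=\frac{\epsilon}{13H},\quad K=\Big\lceil 2H\ln\frac H\eta\Big\rceil,\quad L=\lfloor 8SH\rfloor+1,\quad \Gamma=(L+1)(nA^2+L+1),$$
$$\Lambda=\ln\frac{4\Gamma S(L+1)^K}{\delta},\quad B=\Big\lceil\frac{2(L+1)HA}{\eta}\Big\rceil,\quad T=\Big\lceil\frac{72H^2A^2\Lambda}{\eta^2}\Big\rceil. \tag{1}$$

Team 1 holds a list $\mathbf a=(a^0,\dots,a^\ell)$ of joint actions, with $\ell\le L$. Its set $\Phi$ of deviations contains two kinds of maps for each entry $j$:

- *Swaps.* If a specified agent plays a specified action in $a^j$, it plays another specified action instead.
- *Copies.* The entry $a^j$ is replaced by a specified entry $a^i$.

We pad with identity maps so that each entry has exactly $nA^2+L+1$ maps. Then $|\Phi|\le\Gamma$. Team 2 has a list $\mathbf b$ and the analogous deviations.

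**Algorithm 1** $\mathrm{Couple}(V_0,\dots,V_\ell)$

For each state $s$, each team starts an exponential weights learner on its deviations. For $t=1,\dots,T$:

1. Let $p_t$ be team 1's current distribution on $\Phi$. The team draws $J$ uniformly from $\{0,\dots,B-1\}$. It obtains $\mathbf a_t$ by applying $J$ independent maps drawn from $p_t$ to a fixed initial list. Team 2 obtains $\mathbf b_t$ independently in the same way.
2. For each $j$, sample $(s,a_t^j,b_t^j)$ and set $Y_{t,j}=R+\gamma V_j(s')$.
3. For each $\phi\in\Phi$, acting on entry $j$, sample $(s,(\phi\mathbf a_t)^j,b_t^j)$. Give team 1's learner the gain $\widehat g_t(\phi)=R+\gamma V_j(s')-Y_{t,j}$. Team 2 tests its own deviations in the same way, with the opposite sign.

**Output:** for each $j$, the pair $(\sigma_j,F_j)$, where $\sigma_j(s)$ is the empirical distribution of $(a_t^j,b_t^j)_{t\le T}$ and $F_j(s)=\frac1T\sum_tY_{t,j}$.

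We call $(\sigma_j,F_j)$ a *record* for $V_j$. Within one call, $V_j\mapsto F_j$ is an approximate contraction (Lemma 1). Different calls, however, can return very different records for the same vector. So we still cannot iterate: each new iterate needs a new call, which may change all the earlier answers.

### 3.3 Coupled value search algorithm

Disagreement between records can be put to use. If one record for $V$ has $F(s)\ge V(s)$ and another has $F(s)\le V(s)$, some mixture of the two satisfies the Bellman equation at $s$. Different states may use different mixtures.

Let $\mathcal X=\prod_s[l_s,h_s]$ be a box, and let $V\in\mathcal X$ carry a set of records. We say that $V$ is

- *pushed up* at $s$ if $V(s)<h_s-\eta$ and every record has $F(s)>V(s)+5\eta$;
- *pushed down* at $s$ if $V(s)>l_s+\eta$ and every record has $F(s)<V(s)-5\eta$;
- *settled in $\mathcal X$* if it is pushed at no state.

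A settled vector stays settled when records are added. Put $r_k=\frac H2\big(\frac{1+\gamma}2\big)^k$.

**Algorithm 2** $\mathrm{Search}(\mathcal X,k)$, for a box with sides of length at most $2r_k$

1. Let $V_0$ be the center of $\mathcal X$. If $k=K$, return $V_0$ with no records.
2. For $t=1,\dots,L+1$:
   - Call $\mathrm{Couple}(V_0,\dots,V_{t-1})$ and attach the new records to their vectors.
   - Let $u_t$ be the coordinatewise projection of this call's $F_0$ onto $\mathcal X$.
   - If $t\le L$, set $\mathcal X_t=\{V\in\mathcal X:\|V-u_t\|_\infty\le r_{k+1}\}$ and $V_t=\mathrm{Search}(\mathcal X_t,k+1)$, keeping its records.
3. Return one of $V_1,\dots,V_L$ that is settled in $\mathcal X$, with its records. If there is none, report failure.

The full algorithm, **coupled value search (CVS)**, computes $V=\mathrm{Search}([0,H]^{\mathcal S},0)$. At each state $s$ it chooses a convex combination of the records of $V$ whose combined $F(s)$ is within $5\eta$ of $V(s)$. It outputs the same combination of their distributions as $\sigma(s)$.

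**Remark 1.** All the vectors $F_j,u_t,V_t$ are computed from states and rewards, which everyone observes. The order of the samples is fixed in advance. Hence the teams run the same code with independent random seeds, and no agent needs to observe another's action. Teammates share their team's seed. As always, executing a correlated policy requires a correlation device.

## 4 Sample Complexity Analysis

The following condition is implied by Assumption 1 of Chen et al. (2022). We need it only to run on a single trajectory.

**Assumption 1.** *Under every deterministic stationary policy, the expected time to reach any state from any state is at most $t_{\rm hit}$.*

**Theorem 1** (Upper bound). *Let $\epsilon,\delta\in(0,1)$. In any two-team zero-sum Markov game, CVS returns a stationary $\epsilon$-CE with probability at least $1-\delta$, using at most*
$$nA^4\ln\Big(\frac{2nA}{\delta}\Big)\,(10SH)^{\mathcal O(H\ln(2H/\epsilon))}$$
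*samples. Its running time is larger by at most a polynomial factor, and it uses polynomial memory. Under Assumption 1 it can run on one trajectory, whose expected length is at most $1+t_{\rm hit}$ times the number of samples.*

**Theorem 2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[1/2,1)$ and $1/N\le\epsilon\le(1-\gamma)^C$. There is a distribution over team-turn-based games with $S,n,A\le N$ and all transition probabilities at least $(1-\gamma)/S$, on which any algorithm making at most*
$$N^{\,cH\ln(1/\epsilon)}$$
*exact queries outputs a stationary $\epsilon$-CCE with probability at most $4N^{-1/4}$.*

**Theorem 3** (Pure Nash equilibrium). *Let $\epsilon,\delta\in(0,1)$. In a team-turn-based game, a deterministic stationary $\epsilon$-Nash equilibrium can be found with probability at least $1-\delta$ from $nA\ln(2nA/\delta)\,(2SH/\epsilon)^{\mathcal O(H\ln(2H/\epsilon))}$ samples.*

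In the range of Theorem 2 we have $H\le1/\epsilon\le N$, so the exponents match.

**Corollary 1** (Tight exponent). *Let $\gamma,\epsilon,N$ be as in Theorem 2. Over games with $S,n,A\le N$, the number of samples needed to find a stationary $\epsilon$-CE, or a stationary $\epsilon$-CCE, with probability $2/3$ is*
$$N^{\Theta\left(\frac{\ln(1/\epsilon)}{1-\gamma}\right)}.$$
*The same holds for stationary $\epsilon$-Nash equilibria, pure or mixed, of team-turn-based games.*

For example, at $\gamma=1/2$ and $\epsilon=1/N$ the complexity is $N^{\Theta(\ln N)}$. When $H$ is a small power of $N$ and $\epsilon=1/N$, it is $\exp(N^{\Omega(1)})$. We have not optimized the constants. The proof gives $C=2000$ and $c=1/20000$.

**Remark 2.** Exploration plays no part in Theorem 2. Under every stationary policy, the hard games have hitting times at most $SH$, stationary probabilities at least $1/(SH)$ and mixing time at most $\lceil2H\rceil$. So they satisfy both assumptions of Chen et al. (2022) with polynomial constants. The bound also holds, at accuracy $\epsilon/N$, if deviations are evaluated only from a uniformly random initial state (Lemma 3).

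**Technical Novelty.** The proofs rest on three ideas.

- *Contraction inside one call.* Copy deviations restore Shapley's comparison on any finite list of vectors, at polynomial cost.
- *Progress across inconsistent calls.* Suppose a vector is settled in a small box but pushed up at $s$ in the large one. Then every later call must place the center of the small box higher at $s$. This can happen only $\mathcal O(H)$ times per state. So $\mathcal O(SH)$ recursive calls handle a box that is larger by a factor $2/(1+\gamma)$.
- *A counter that correlation cannot blur.* The hard game stores a $K$-digit counter in its value function, and each counter value is labeled by a random joint action. Randomized policies could leave a digit half set and stop the count. To prevent this, each team keeps a copy of every digit, and a weak signal in either copy forces the other to switch on fully. The signal loses only a factor of about $\gamma^{10}$ per digit, so accuracy $\epsilon$ supports $\Omega(H\ln(1/\epsilon))$ digits.

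## 5 Conclusion

We determined the exponent in the sample complexity of stationary correlated equilibria of two-team zero-sum Markov games. Symmetric, model-free learning without observing actions extends from two players to two teams, with nearly linear dependence on team size. Polynomial dependence on all the parameters does not extend, for any algorithm. It remains to find the constant in the exponent, and to find natural conditions on how teammates interact under which the complexity is polynomial.

# Appendix

## A Analysis of coupled no-regret play

We use two standard facts. First, with gains in $[-H,H]$ and step size $H^{-1}\sqrt{2\ln|\Phi|/T}$, exponential weights has regret at most $H\sqrt{2T\ln|\Phi|}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Second, by the Azuma–Hoeffding inequality, a sum of $T$ adapted variables in $[-H,H]$ exceeds the sum of their conditional means by more than $H\sqrt{2T\Lambda}$ with probability at most $e^{-\Lambda}$.

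**Lemma 1.** *Let $V_0,\dots,V_\ell\in[0,H]^{\mathcal S}$ with $\ell\le L$. With probability at least $1-\delta(L+1)^{-K}$, the output of Algorithm 1 satisfies, for all $s,i,j$:*

1. *$\sigma_j(s)$ is an $\eta$-CE of the stage game $Q_{V_j}(s,\cdot,\cdot)$;*
2. *$F_j(s)\in[0,H]$ and $|F_j(s)-\mathbb E_{\sigma_j(s)}Q_{V_j}(s,a,b)|\le\eta$;*
3. *$|F_i(s)-F_j(s)|\le\gamma\|V_i-V_j\|_\infty+4\eta$.*

*Proof.* Fix $s$. Write $Q_j=Q_{V_j}(s,\cdot,\cdot)$ and
$$U(\mathbf a,\mathbf b)=\sum_jQ_j(a^j,b^j)\in[0,(L+1)H].$$
Each $\phi$ changes only one entry. So, given the past and $(\mathbf a_t,\mathbf b_t)$, the estimate $\widehat g_t(\phi)\in[-H,H]$ has mean
$$g_t(\phi)=U(\phi\mathbf a_t,\mathbf b_t)-U(\mathbf a_t,\mathbf b_t).$$

Now condition only on the rounds before $t$. Let $\mathbf a^{(0)},\mathbf a^{(1)},\dots$ be the random walk of step 1, which is independent of $\mathbf b_t$. Applying one more map drawn from $p_t$ advances the walk by one step. Hence
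$$\mathbb E\langle p_t,\widehat g_t\rangle=\frac1B\sum_{J=0}^{B-1}\mathbb E\big[U(\mathbf a^{(J+1)},\mathbf b_t)-U(\mathbf a^{(J)},\mathbf b_t)\big]\le\frac{(L+1)H}{B}\le\frac\eta{2A}.$$

Apply Azuma–Hoeffding to $\langle p_t,\widehat g_t\rangle$ and to each $-\widehat g_t(\phi)$, for both teams, and to each $\pm Y_{t,j}$. These are at most $4\Gamma$ events per state, so the total failure probability is at most $4\Gamma Se^{-\Lambda}=\delta(L+1)^{-K}$. Outside these events, the regret bound gives, for every deviation of either team,
$$\frac1T\sum_tg_t(\phi)\le\frac\eta{2A}+3H\sqrt{\frac{2\Lambda}T}\le\frac\eta A. \tag{2}$$

The gain from applying a function to one agent's recommendation is a sum of at most $A$ swap gains. This proves item 1. Item 2 follows from the concentration of $Y_{t,j}\in[0,H]$.

For item 3, let $v_j=\mathbb E_{\sigma_j(s)}Q_j$. Apply (2) to team 1 copying entry $i$ into entry $j$, and to team 2 copying entry $j$ into entry $i$:
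$$v_j\ge\frac1T\sum_tQ_j(a_t^i,b_t^j)-\eta,\qquad v_i\le\frac1T\sum_tQ_i(a_t^i,b_t^j)+\eta.$$
Both sums are over the same joint actions, so $v_i-v_j\le\gamma\|V_i-V_j\|_\infty+2\eta$. Exchange $i$ and $j$ and use item 2. □

## B Properties of stationary equilibria

**Lemma 2.** *Suppose that for every $s$, the distribution $\sigma(s)$ is an $\eta$-CE of $Q_V(s,\cdot,\cdot)$ and $|\mathbb E_{\sigma(s)}Q_V(s,a,b)-V(s)|\le\zeta$. Then $\sigma$ is a stationary $(2\zeta+\eta)H$-CE.*

*Proof.* The Bellman operator of $\sigma$ is a $\gamma$-contraction, so $\|V_\sigma-V\|_\infty\le\zeta H$. Let an agent of team 1 deviate. Given the history up to $s_t$,
$$\mathbb E[R_t+\gamma V(s_{t+1})]\le V(s_t)+\zeta+\eta.$$
Multiply by $\gamma^t$ and sum over $t$. The deviation has value at most $V(s_0)+(\zeta+\eta)H\le V_\sigma(s_0)+(2\zeta+\eta)H$. Team 2 is symmetric. □

For the lower bound we first build a *base game*. It has discount factor $\beta=\gamma^2$, kernel $\mathcal P^0$ and rewards $r$ with $|r|\le1-\beta$. So its values $V^0_\sigma$ lie in $[-1,1]$. Write $Q^0_\sigma=r+\beta\mathcal P^0V^0_\sigma$. Call $\sigma$ *$\kappa$-stable* if, at every state $s$, no agent gains more than $\kappa$ in the one-shot game $Q^0_\sigma(s,\cdot,\cdot)$ by replacing its recommendation from $\sigma(s)$ with a fixed action.

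The *actual game* has discount factor $\gamma$ and
$$R=\frac{1+r}2,\qquad\mathcal P=\gamma\mathcal P^0+(1-\gamma)\,\mathrm{Unif}(\mathcal S). \tag{3}$$

**Lemma 3.** *Suppose each agent affects rewards and transitions in only one state. Then every stationary $\epsilon$-CCE of the actual game is $2\epsilon$-stable in the base game. The same holds if all deviations gain at most $\epsilon/S$ from a uniformly random initial state.*

*Proof.* Let $\bar v$ be the average of $V^0_\sigma$ over the states. Define $\theta$ by $(1-\gamma)\theta=\frac12+\frac12\gamma(1-\gamma)\bar v$, and put $V=\frac12V^0_\sigma+\theta$. Substituting into (3) gives $Q_V=\frac12Q^0_\sigma+\theta$. Hence $V=V_\sigma$, and one-shot gains in the actual game are half of those in the base game.

Suppose an agent of team 1 has a fixed action with one-shot gain $g>\epsilon$ at its state $s$ in the actual game. Let $\sigma'$ be the policy in which it always plays that action. Nothing changes at other states, so, entrywise,
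$$V_{\sigma'}-V_\sigma=(I-\gamma\mathcal P_{\sigma'})^{-1}g\,e_s\ge g\,e_s,$$
where $e_s$ is the indicator vector of $s$. This contradicts either hypothesis. Team 2 is symmetric. □

## C Proof of Theorem 1

**Lemma 4.** *If every call to Algorithm 1 satisfies the conclusions of Lemma 1, then $\mathrm{Search}(\mathcal X,k)$ returns a vector settled in $\mathcal X$.*

*Proof.* We use downward induction on $k$. For $k=K$, the sides of $\mathcal X$ have length at most $2r_K\le He^{-K/(2H)}\le\eta$. So every point is settled.

Let $k<K$. Suppose that, at step 3, $V_t$ is pushed up at $s$ in $\mathcal X$. By induction it is settled in $\mathcal X_t$. All its records have $F(s)>V_t(s)+5\eta$, so it must be near the upper face of $\mathcal X_t$:
$$V_t(s)\ge\min\{h_s,\ u_t(s)+r_{k+1}\}-\eta.$$
Since $V_t(s)<h_s-\eta$, we conclude that
$$u_t(s)+r_{k+1}<h_s,\qquad V_t(s)\ge u_t(s)+r_{k+1}-\eta. \tag{4}$$

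The call in any iteration $t'>t$ includes both $V_0$ and $V_t$, and $\|V_0-V_t\|_\infty\le r_k$. Its output $F_t$ is a record for $V_t$. By item 3 of Lemma 1 and (4), this call has
$$F_0(s)\ge F_t(s)-\gamma r_k-4\eta>u_t(s)+r_{k+1}-\gamma r_k=u_t(s)+\frac{r_k}{2H}.$$
The right side is below $h_s$ by (4). So the inequality survives projection:
$$u_{t'}(s)\ge u_t(s)+\frac{r_k}{2H}\qquad\text{for all }t'>t.$$

If $p$ of the vectors $V_1,\dots,V_L$ are pushed up at $s$, chaining this inequality up to $t'=L+1$ gives $pr_k/(2H)\le h_s-l_s\le2r_k$. Thus $p\le4H$. The same bound holds for vectors pushed down at $s$. So at most $8SH<L$ of the vectors are unsettled. □

*Proof of Theorem 1.* The number of calls to Algorithm 1 is at most $(L+1)\sum_{k<K}L^k\le(L+1)^K$. Each call uses fresh randomness. So, with probability at least $1-\delta$, all of them satisfy Lemma 1.

On this event, Lemma 4 gives a vector $V$ settled in $[0,H]^{\mathcal S}$. It has at least one record, because $K\ge1$. Fix $s$. Some record has $F(s)\le V(s)+5\eta$: this follows from being settled if $V(s)<H-\eta$, and it holds for every record otherwise. Likewise some record has $F(s)\ge V(s)-5\eta$. Hence the convex combination required by CVS exists.

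A mixture of $\eta$-CEs is an $\eta$-CE. By item 2 of Lemma 1, its payoff is within $6\eta$ of $V(s)$. Lemma 2 shows that $\sigma$ is a stationary $13\eta H$-CE, and $13\eta H=\epsilon$.

Each call uses at most $3\Gamma ST$ samples, and $L+1\le10SH$. Substituting (1) gives the sample bound. Each call takes polynomial time. The recursion has depth $K$, and each level stores at most $L+1$ vectors with at most $K(L+1)$ records each, so the memory is polynomial.

On a trajectory, the agents obtain a sample at $s$ by playing fixed default actions until $s$ appears, and then playing the required actions. The expected wait is at most $t_{\rm hit}$. The sample is fresh by the strong Markov property. □

## D Construction and analysis of the hard games

The parameters of Appendices D and E are unrelated to those in (1).

### D.1 Parameters and words

Fix integers $K\ge1$ and $M\ge2$. Recall that $\beta=\gamma^2\ge1/4$, and set
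$$\xi=\frac{(1-\beta)^2\beta^{5K}}{100},\quad\lambda=\xi^2,\quad m=3\Big\lceil\frac{80K}{\lambda^3}\Big\rceil,\quad q=mM,\quad\omega=\frac{4K}m\le\frac{\lambda^3}{60}. \tag{5}$$
Define $\rho_0=1-\beta$ and $\rho_k=\beta^5\rho_{k-1}-10\xi$. For $k\le K$,
$$1-\beta\ \ge\ \rho_k\ \ge\ (1-\beta)\beta^{5K}-\frac{10\xi}{1-\beta}\ \ge\ 90\xi. \tag{6}$$

Let $t_{\max}=M^K-1$. We write each $t\in\{0,\dots,t_{\max}\}$ with $K$ digits in base $M$, position 1 being the most significant. The game depends on *words* $w_0,\dots,w_{t_{\max}}\in[q]^m$. Let $\alpha(z,w)$ be the fraction of positions in which $z$ and $w$ agree, and put
$$\psi_t(z)=\max\{0,\ 3\alpha(z,w_t)-2\}\in[0,1].$$
The words are *separated* if $\alpha(w_t,w_{t'})\le\omega$ for all $t\ne t'$. In that case, each $z$ has $\alpha(z,w_t)\ge2/3$ for at most one $t$.

### D.2 The base game

The base game has an absorbing sink with reward 0, a set of *original* states, and a *mirror* of each original state. In a mirror state the teams' roles are exchanged, rewards are negated, and original and mirror successors are exchanged. Every state has its own agents, who have no effect elsewhere.

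Once a policy is fixed, we use the name $Z$ of an original state also for its value in the base game. We write $\overline Z$ for **minus** the value of its mirror. All these numbers lie in $[-1,1]$. By symmetry, any statement about stable policies remains true when barred and unbarred values are exchanged.

An *array* is a family of states $Z(i,j)$, indexed by $(i,j)\in[m]\times[q]$. For $z\in[q]^m$ we write $Z[z]=\frac1m\sum_hZ(h,z_h)$.

**Registers.** A register $X$ is an array specified by an index set $\mathcal T\subseteq\{0,\dots,t_{\max}\}$, two maps $\mathrm{in},\mathrm{out}:\mathcal T\to\{0,\dots,t_{\max}\}$, a *check* array $D$ and a *cue* array $C$. At the state $X(i,j)$, $m$ agents of team 1 choose $z\in[q]^m$, one symbol each. The reward is 0. Let $t$ be the smallest index in $\mathcal T$ with $\psi_t(z)>0$, if there is one, and draw $h$ uniformly from $[m]$. The next state is

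- $C(h,z_h)$, with probability $\lambda$;
- $D(h,w_{\mathrm{in}(t)}(h))$, with probability $(1-\lambda)\psi_t(z)$, provided that $t$ exists and $w_{\mathrm{out}(t)}(i)=j$;
- the sink, with the remaining probability.

Informally, playing $w_t$ makes the register display $w_{\mathrm{out}(t)}$, provided that $D$ displays $w_{\mathrm{in}(t)}$. The cue gives each agent a small incentive to choose a particular symbol.

The game has two kinds of registers.

- For $k\in[K]$ and $\ell\in[M-1]$, the *latch* $X_{k\ell}$ has check $D_{k-1}$ and cue $C_{k\ell}$. Its indices are those $t$ whose last nonzero digit is in position $k$ and equals $\ell$. Its maps are $\mathrm{in}(t)=t-\ell M^{K-k}$ and $\mathrm{out}(t)=t$.
- The *successor register* $Y$ has check and cue $D_K$. Its indices are $0,\dots,t_{\max}-1$, and its maps are $\mathrm{in}(t)=t$ and $\mathrm{out}(t)=t+1$.

**Initial array.** The state $D_0(i,j)$ pays $\rho_0\mathbb 1\{j=w_0(i)\}$ and moves to the sink.

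**Gates.** Every other original state is a gate, controlled by one agent. The agent belongs to team 1 for a max gate and to team 2 for a min gate. We specify a gate by listing the $Q^0_\sigma$-values of its actions. For instance, $\beta Z$ means reward 0 and a move to $Z$, while $r-\beta\overline Z$ means reward $r$ and a move to the mirror of $Z$. Weights $\xi$ and $1-\xi$ denote a random move. For $k\in[K]$ and $\ell\in[M-1]$, the gates are
$$\begin{aligned}
C_{k\ell}(i,j)&:\ \min_{j'\ne j}\ \beta\big[\xi\,Y(i,j)-(1-\xi)\,\overline X_{k\ell}(i,j')\big],\\
U_{k\ell}(i)&:\ \max_j\ \beta X_{k\ell}(i,j),\\
I_{k\ell}&:\ \min_i\ \beta U_{k\ell}(i),\\
G_{k\ell}(i,j)&:\ \min\big\{\beta X_{k\ell}(i,j),\ \ \beta I_{k\ell},\ \ \beta^4\rho_{k-1}-\beta\overline I_{k\ell'}\ \ (\ell'>\ell)\big\},\\
G_{k0}(i,j)&:\ \min\big\{\beta D_{k-1}(i,j),\ \ \beta^4\rho_{k-1}-\beta\overline I_{k\ell'}\ \ (\ell'>0)\big\},\\
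D_k(i,j)&:\ \max_{0\le\ell'<M}\ \big\{-5\xi+\beta G_{k\ell'}(i,j)\big\}.
\end{aligned}$$
The gate $I_{k\ell}$ indicates whether a latch is on, and $D_k$ displays the word of the highest latch that is on at level $k$. By (5) and (6), all rewards have absolute value at most $1-\beta$. The game is team-turn-based, and counting states gives
$$S\le12KM^2m^2,\qquad n\le mS,\qquad A\le mM. \tag{7}$$

### D.3 Stable policies finish the count

Throughout this subsection, the words are separated and $\sigma$ is $\kappa$-stable with $m\kappa\le\omega$. In particular $\kappa\le\lambda\le\xi/100$. Stability places the value of a max gate in $[\max-\kappa,\max]$ and the value of a min gate in $[\min,\min+\kappa]$.

An array $D$ *shows $w$ with strength $\rho$* if $D(i,w(i))\ge\rho$ and $D(i,j)\le0$ for all $i$ and $j\ne w(i)$, and the same holds for $\overline D$. An array $C$ *points to $c$* if $C(h,c_h)\ge C(h,j)+\lambda$ for all $h$ and $j\ne c_h$.

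**Lemma 5** (Registers). *Let the check array of a register $X$ show $w_p$ with strength $\rho>0$. Suppose exactly one $t^*\in\mathcal T$ has $\mathrm{in}(t^*)=p$. Put $c=w_{t^*}$ and $o=w_{\mathrm{out}(t^*)}$.*

1. *$X(i,j)\ge-4\lambda$ for all $i,j$, and $X(i,j)\le2\lambda$ for $j\ne o_i$.*
2. *If the cue points to $c$, then $\mathbb E\,\alpha(z,c)\ge1-\lambda/3$ under $\sigma$ at every state of $X$, and $X(i,o_i)\ge\beta\rho-\xi$ for all $i$.*

*Proof.* Fix the state $X(i,j)$, and take expectations over $z$ under $\sigma$ at this state. Put $v_t=\beta(1-\lambda)D[w_{\mathrm{in}(t)}]$. Then $v_{t^*}\ge\beta(1-\lambda)\rho$. By separation, $v_t\in[-1,\omega]$ for $t\ne t^*$. We have $X(i,j)=\mathbb E\,Q(z)$, where
$$Q(z)=\beta\lambda C[z]+\mathbb 1\{j=o_i\}\,v_{t^*}\psi_{t^*}(z)+e(z), \tag{8}$$
and $e(z)$ is the sum of $v_t\psi_t(z)$ over those $t\in\mathcal T\setminus\{t^*\}$ with $w_{\mathrm{out}(t)}(i)=j$.

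For a function $f$ on $[q]^m$, let
$$\Delta f(z)=\sum_{h=1}^m\big[f(z^{h\leftarrow c_h})-f(z)\big],$$
where $z^{h\leftarrow c_h}$ is $z$ with its $h$-th symbol replaced by $c_h$. Adding the stability conditions of the $m$ agents gives $\mathbb E\,\Delta Q\le m\kappa\le\omega$. For the first two terms of (8), we have $\Delta C[z]=C[c]-C[z]$ and $\Delta\psi_{t^*}\ge0$.

Now let $t\ne t^*$. If $\alpha(z,w_t)<2/3$, then $\psi_t(z)=\Delta\psi_t(z)=0$, because $3$ divides $m$. For the at most one remaining $t$, we use three observations.

- Each replacement changes $\psi_t$ by at most $3/m$.
- It can raise $\psi_t$ only if $c_h=w_t(h)$, which holds in at most $\omega m$ positions.
- If $\psi_t(z)>0$, it lowers $\psi_t$ by exactly $3/m$ whenever $z_h=w_t(h)\ne c_h$. There are at least $(2/3-\omega)m\ge m/3$ such positions.

Hence $-3\le\Delta\psi_t(z)\le3\omega-\psi_t(z)$. Use the upper bound if $v_t\le0$, and the lower bound if $0<v_t\le\omega$. In both cases $v_t\Delta\psi_t\ge|v_t|\psi_t-4\omega$. Thus $\Delta e\ge|e|-4\omega$, and
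$$\mathbb E|e(z)|+\beta\lambda\,\mathbb E\big(C[c]-C[z]\big)\le5\omega. \tag{9}$$

Since $C[c]-C[z]\ge-2$, (9) gives $\mathbb E|e|\le3\lambda$. By (8),
$$X(i,j)\ge\mathbb 1\{j=o_i\}\,v_{t^*}\,\mathbb E\psi_{t^*}(z)-4\lambda. \tag{10}$$
For $j\ne o_i$, (8) also gives $Q(z)\le\lambda+\omega\le2\lambda$. This proves item 1.

If the cue points to $c$, then $C[c]-C[z]\ge\lambda(1-\alpha(z,c))$. So (9) gives
$$\mathbb E\big(1-\alpha(z,c)\big)\le\frac{5\omega}{\beta\lambda^2}\le\frac\lambda3.$$
Hence $\mathbb E\psi_{t^*}\ge1-\lambda$. By (10), $X(i,o_i)\ge\beta(1-\lambda)^2\rho-4\lambda\ge\beta\rho-6\lambda\ge\beta\rho-\xi$. □

The next lemma shows that a latch cannot be half on.

**Lemma 6** (Latches). *Let $D_{k-1}$ show $w_p$ with strength $\rho=\rho_{k-1}$, where digits $k,\dots,K$ of $p$ are zero. Fix $\ell\in[M-1]$, and put*
$$c=w_{p+\ell M^{K-k}},\qquad\mu=\min_iX_{k\ell}(i,c_i),\qquad\overline\mu=\min_i\overline X_{k\ell}(i,c_i).$$

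1. *The latch is either* on*, meaning $\mu,\overline\mu\ge\beta\rho-\xi$, or* off*, meaning $\mu,\overline\mu<3\xi$.*
2. *If it is on, then $C_{k\ell}$ points to $c$.*
3. *It is on if $Y(i,c_i)\ge Y(i,j)+14\xi$ for all $i$ and $j\ne c_i$.*

*Proof.* Lemma 5 applies to the latch and to its mirror, with $o=c$. Fix $i$ and $j\ne c_i$. At the gate $C_{k\ell}(i,c_i)$, every available $j'$ has $\overline X_{k\ell}(i,j')\le2\lambda$. At the gate $C_{k\ell}(i,j)$, the choice $j'=c_i$ is available. Therefore
$$C_{k\ell}(i,c_i)-C_{k\ell}(i,j)\ge\beta\Big[\xi\big(Y(i,c_i)-Y(i,j)\big)+(1-\xi)\big(\overline X_{k\ell}(i,c_i)-2\lambda\big)\Big]-\kappa. \tag{11}$$
Since $\beta\ge1/4$ and $\kappa\le\lambda$, the cue points to $c$ whenever the bracket is always at least $8\lambda$.

Suppose $\overline\mu\ge3\xi$. Then the bracket is at least $-2\xi+(1-\xi)(3\xi-2\xi^2)\ge\xi-5\xi^2\ge8\lambda$. So the cue points to $c$, and Lemma 5 gives $\mu\ge\beta\rho-\xi$. This is more than $3\xi$ by (6). By symmetry, $\mu\ge3\xi$ implies $\overline\mu\ge\beta\rho-\xi$. Items 1 and 2 follow.

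Under the hypothesis of item 3, the bound $\overline X_{k\ell}\ge-4\lambda$ shows that the bracket is at least $14\lambda-6\lambda=8\lambda$. So $\mu\ge\beta\rho-\xi>3\xi$, and the latch is not off. □

**Lemma 7** (Counter). *At the state $X_{K,M-1}(1,1)$, the policy $\sigma$ satisfies $\mathbb E\,\alpha(z,w_{t_{\max}})\ge1/2$.*

*Proof.* **Step 1: the arrays show a counter value.** We construct digits $d_1,\dots,d_K$ such that $D_k$ shows $w_{p_k}$ with strength $\rho_k$, where $p_k$ has digits $(d_1,\dots,d_k,0,\dots,0)$. This holds for $k=0$ by construction.

Assume it for $k-1$, and write $\rho=\rho_{k-1}$. By Lemma 6, every latch at level $k$ is on or off. If latch $\ell$ is on, then $U_{k\ell}(i)\ge\beta(\beta\rho-\xi)-\kappa$ for all $i$. If it is off, then by Lemma 5 some row of $X_{k\ell}$ has all its entries below $3\xi$. The same holds for the mirror. Hence
$$I_{k\ell},\,\overline I_{k\ell}\ge\beta^3\rho-2\xi\ \text{ if the latch is on},\qquad I_{k\ell},\,\overline I_{k\ell}\le4\xi\ \text{ if it is off}. \tag{12}$$

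Let $d_k$ be the largest $\ell$ whose latch is on, or $0$ if there is none. Put $c=w_{p_k}$. By (12), every action at $G_{kd_k}(i,c_i)$ is worth at least $\beta^4\rho-4\xi$. Every other gate $G_{k\ell}(i,j)$ has an action worth at most $4\xi$:

- if $\ell=d_k$ and $j\ne c_i$, the first action is worth at most $2\lambda$;
- if $\ell>d_k$, then $\beta I_{k\ell}\le4\xi$;
- if $\ell<d_k$, then $\beta^4\rho-\beta\overline I_{kd_k}\le2\xi$.

So each of these other gates has value at most $5\xi$. It follows that $D_k(i,j)\le0$ for $j\ne c_i$, and
$$D_k(i,c_i)\ge-5\xi+\beta(\beta^4\rho-4\xi)-\kappa\ge\beta^5\rho-10\xi=\rho_k.$$
The same argument applies to $\overline D_k$, with the same digit $d_k$. This completes the induction.

**Step 2: the counter value is the last one.** Let $t=p_K$, and suppose $t<t_{\max}$. The array $D_K$ shows $w_t$, and it points to $w_t$ because $\rho_K\ge\lambda$. Apply Lemma 5 to $Y$. For all $i$ and $j\ne w_{t+1}(i)$,
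$$Y(i,w_{t+1}(i))-Y(i,j)\ge\beta\rho_K-\xi-2\lambda\ge14\xi,$$
where we used (6). Let $k$ be the last position with $d_k<M-1$. Then $t+1=p_{k-1}+(d_k+1)M^{K-k}$. By item 3 of Lemma 6, the latch $X_{k,d_k+1}$ is on. This contradicts the choice of $d_k$.

Hence $t=t_{\max}$, and the latch $X_{K,M-1}$ is on with word $w_{t_{\max}}$. Its cue points to that word by Lemma 6. Item 2 of Lemma 5 gives the claim. □

## E Proof of Theorem 2

*Proof.* **Parameters.** Take $C=2000$ and
$$K=\Big\lfloor\frac{H\ln(1/\epsilon)}{2000}\Big\rfloor,\qquad M=\lceil N^{1/4}\rceil,\qquad\kappa=2\epsilon.$$
Put $x=\epsilon^{-1/2000}$, so that $2\le H\le x$. Since $H\ln x\ge2\ln2>1$, we have $K\ge\max\{1,\frac12H\ln x\}$. Also $K\le H\ln x\le x^2$.

For $\gamma\ge1/2$ we have $\ln(1/\beta)\le4/H$, so $\beta^{-30K}\le x^{120}$. Using $1-\beta\ge1/H$ and (5),
$$m\le243K\lambda^{-3}\le243\cdot10^{12}\,x^2\,x^{12}\,x^{120}\le x^{182}\le\epsilon^{-1/10}\le N^{1/10}.$$
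In particular $2\epsilon m^2\le4K$, that is, $m\kappa\le\omega$. By (7) and $m\ge240K$, the numbers $S,n,A$ are at most $48Km^3N^{1/2}\le m^4N^{1/2}\le N$.

Draw the words independently and uniformly from $[q]^m$, and form the actual game (3). It is team-turn-based, and all its transition probabilities are at least $(1-\gamma)/S$.

**Separation.** A fixed $z$ agrees with a uniform word in at least $4K$ positions with probability at most
$$\binom m{4K}q^{-4K}\le M^{-4K}. \tag{13}$$
There are $M^K$ words, so they are separated except with probability at most $M^{-2K}$. When they are separated, Lemmas 3 and 7 show that every stationary $\epsilon$-CCE satisfies
$$\mathbb E\,\alpha(z,w_{t_{\max}})\ge\tfrac12\quad\text{at the state }X_{K,M-1}(1,1). \tag{14}$$

**Each query reveals at most one new word.** Fix the algorithm's random seed, give it $w_0$, and let it make at most $t_{\max}-1$ exact queries. The other words enter the game only through the registers and their mirrors.

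Consider an *ideal run*, in which the $i$-th query is answered as if $\psi_t\equiv0$ for all $t\ge i$. Every register has $\mathrm{in}(t)\le t$ and $\mathrm{out}(t)\le t+1$. By induction, the $i$-th query of the ideal run is a function of $w_0,\dots,w_{i-1}$, and its answer is a function of $w_0,\dots,w_i$.

Suppose the $i$-th ideal query is at a register state or its mirror, with joint action $z$. Then $z$ is independent of $w_t$ for each $t\ge i$. Since $2m/3\ge4K$, (13) shows that $\psi_t(z)>0$ with probability at most $M^{-4K}$. Take a union bound over $i$ and $t$. Except with probability at most $M^{-2K}$, every ideal answer is the true answer, and the two runs coincide.

The output of the ideal run is independent of $w_{t_{\max}}$. For this output, the left side of (14) has mean $1/q$. By Markov's inequality, it satisfies (14) with probability at most $2/q$. So the algorithm succeeds with probability at most
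$$2M^{-2K}+\frac2q\le\frac4M\le4N^{-1/4}.$$
Finally, $N\ge2^{2000}$ gives
$$t_{\max}-1\ge N^{K/4}-2\ge N^{K/5}\ge N^{H\ln(1/\epsilon)/20000}.\qquad\square$$

## F Proof of Theorem 3

*Proof.* Set $\eta=\epsilon/(9H^2)$ and $K=\lceil H\ln(1/\eta)\rceil$. Let $\varsigma_s=1$ if team 1 controls $s$, and $\varsigma_s=-1$ otherwise. Below, $a$ denotes a joint action of the controlling team. The first time that the algorithm inspects a pair $(s,a)$, it estimates the transition distribution from fresh samples and stores the estimate permanently. Let $\widehat Q_V$ be the resulting stage payoffs.

**Algorithm.** Maintain deterministic policies $\pi_0,\dots,\pi_K$, initially arbitrary. They define vectors
$$V_0=0,\qquad V_{k+1}(s)=\widehat Q_{V_k}(s,\pi_k(s))\in[0,H].$$
A *candidate* for $(k,s)$ is a joint action that differs from $\pi_k(s)$ in one agent's action, or that equals $\pi_j(s)$ for some $j$. While some candidate $a$ has $\varsigma_s\big(\widehat Q_{V_k}(s,a)-V_{k+1}(s)\big)>\eta$, set $\pi_k(s)=a$ and recompute the vectors. Then output $\pi_K$.

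**Number of samples.** Let $\Psi_k=\lfloor\eta^{-1}\sum_s\varsigma_sV_{k+1}(s)\rfloor$. It takes at most $SH/\eta+2$ values. A switch at level $k$ increases $\Psi_k$ and leaves $\Psi_0,\dots,\Psi_{k-1}$ unchanged. So $(\Psi_0,\dots,\Psi_K)$ increases lexicographically, and the algorithm inspects at most
$$J=(SH/\eta+2)^{K+1}(K+1)S(nA+1)$$
pairs. Use $\mathcal O\big(H^2\eta^{-2}(S+\ln(J/\delta))\big)$ samples for each pair. The total is within the stated bound.

By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S$, with probability at least $1-\delta$ every estimate is within $\eta/H$ of the truth in $\ell_1$. Then $|\widehat Q_V-Q_V|\le\eta$ on all inspected pairs, for all $V\in[0,H]^{\mathcal S}$.

**Correctness.** At termination, let $1\le k\le K$. The action $\pi_{k-1}(s)$ is a candidate at level $k$, and $\pi_k(s)$ is a candidate at level $k-1$. Neither improves by more than $\eta$, so
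$$\varsigma_sV_{k+1}(s)\ge\varsigma_s\widehat Q_{V_k}(s,\pi_{k-1}(s))-\eta,\qquad\varsigma_sV_k(s)\ge\varsigma_s\widehat Q_{V_{k-1}}(s,\pi_k(s))-\eta.$$
These inequalities give $\|V_{k+1}-V_k\|_\infty\le\gamma\|V_k-V_{k-1}\|_\infty+\eta$. Hence $\|V_{K+1}-V_K\|_\infty\le\gamma^K+H\eta\le2H\eta$.

In the true stage game $Q_{V_K}(s,\cdot)$, no agent gains more than $3\eta$ by deviating from $\pi_K(s)$. The payoff of $\pi_K(s)$ is within $3H\eta$ of $V_K(s)$. By Lemma 2, no agent gains more than $(6H\eta+3\eta)H\le\epsilon$ in the Markov game. Since $\pi_K$ is deterministic, it is an $\epsilon$-Nash equilibrium. □

## G Summary of Comparison of Sample Complexities

Table 1: Equilibria of discounted Markov games. "Polynomial" includes dependence on the coverage parameters of the cited work. The last two rows are for the parameter range of Theorem 2.

| Work | Game | Solution | Complexity |
|---|---|---|---|
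| Wei et al. (2021); Chen et al. (2022) | one agent against one | stationary Nash | polynomial |
| Leonardos et al. (2022) | one team | stationary Nash | polynomial |
| Kalogiannis et al. (2024) | team against one agent | stationary Nash | polynomial |
| Two-player methods on joint actions | team against team | stationary CE | $A^n\cdot\text{polynomial}$ |
| Daskalakis et al. (2023) | general-sum | nonstationary CCE | polynomial |
| Daskalakis et al. (2023) | general-sum | stationary CCE | PPAD-hard at constant $\gamma,\epsilon$ |
| **This work** | team against team | stationary CE or CCE | $N^{\Theta(H\ln(1/\epsilon))}$ |
| **This work** | team-turn-based | stationary Nash | $N^{\Theta(H\ln(1/\epsilon))}$ |
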